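\documentclass[amsmath,amssymb,notitlepage,prl]{revtex4-1}
\usepackage{amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bs}{\bar\sigma}

\begin{document}

\title{The Exact Leading Cost of Learning Nonlinear Properties of Quantum Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a unitary that prepares a purification of $\rho$, the best known algorithms estimate $\tr{\rho^kO}$ to error $\epsilon$ with $\mathcal O(\sqrt{k\log(\norm O/\epsilon)}\,\norm O/\epsilon)$ queries. We remove the logarithm, which had been claimed to be necessary, and then determine the leading constant. At failure probability $\delta$, the optimal number of queries is $(c_\delta+o(1))L_k(O)/\epsilon$ as $\epsilon/\norm O\to0$, uniformly in $k$, $O$ and the dimension. Here $c_\delta$ is the time--bandwidth constant of the prolate spheroidal wave functions, and $L_k(O)=(\sqrt{2k/e}+\Ord1)\norm O$ is an explicit sensitivity. The main tool is a quantum walk that holds many copies of the state and queries one of them per step. It also shows that the quadratic speedup is not special to matrix powers. Every bounded observable on $k$ copies can be estimated with $k+\mathcal O(\sqrt k/\epsilon)$ queries, and both terms are necessary.
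\end{abstract}

\maketitle

The quantities $\tr{\rho^kO}$ determine integer-order entropies and are the output of virtual distillation~\cite{koczor,huggins} and virtual cooling~\cite{cotler}. From copies of $\rho$, estimating them to error $\epsilon$ costs $\Theta(k\norm O^2/\epsilon^2)$ samples~\cite{ekert,cwyz}. Zhang, Wu, Zhou and Yuan~\cite{zwzy} showed that a purifying unitary reduces the cost to $\mathcal O(\sqrt{k\log(\norm O/\epsilon)}\,\norm O/\epsilon)$ queries. Wang~\cite{wang} concurrently obtained this bound for $O=I$, together with a lower bound $\Omega(\sqrt k/\epsilon)$. The same logarithmic gap has since appeared for frame potentials, where closing it was posed as an open question~\cite{bao}. Recent multilevel entropy estimators~\cite{cglww,huang} treat fixed orders up to logarithmic factors and leave the gap open. We therefore ask: \emph{exactly how many queries does a nonlinear property cost?}

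In this work, we answer the question to leading order. We first show that $\mathcal O(\sqrt k\norm O/\epsilon)$ queries suffice, using the same kind of circuits as Ref.~\cite{zwzy}. This refutes Theorem~2 of that paper, which asserts that the logarithm is necessary. The argument given there multiplies the costs of the two stages of one algorithm, and so does not constrain other algorithms. We then prove upper and lower bounds whose ratio tends to one at high precision, for every observable and however $k$ grows.

The optimal algorithm is a quantum walk over copies of the purified state, and it uses no polynomial approximation. It therefore applies to every observable on $k$ copies, including those, such as partial-transpose moments, that are not functions of the form $\tr{f(\rho)O}$.

\vspace{0.2cm}
\noindent\textbf{Main results---}Let $U_\rho\ket0=\psi$ be a purification of an $n$-qubit state $\rho$. It lies in $\mathcal H=\mathcal H_E\otimes\mathcal H_I$, where $\dim\mathcal H_E\ge\dim\mathcal H_I=2^n\ge2$. A query is one use of $U_\rho$ or $U_\rho^\dagger$, possibly controlled. Operations that do not depend on $U_\rho$ are free.

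\begin{definition}[Nonlinear property estimation]
Let $k\ge2$, let $H$ be a known Hermitian operator on $\mathcal H^{\otimes k}$, and put $F(\psi)=\braket{\psi^{\otimes k}|H|\psi^{\otimes k}}$. We write $\Q_\delta(H,\epsilon)$ for the least worst-case number of queries that suffices, for every $U_\rho$, to estimate $F(\psi)$ within $\epsilon$ with probability at least $1-\delta$. When $F(\psi)=\tr{\rho^kO}$ for a nonzero Hermitian $O$, we write $\Q_\delta(k,O,\epsilon)$.
\end{definition}

Averaging $H$ over permutations of the copies preserves $F$ and does not increase $\norm H$, so we take $H$ to be permutation invariant. To obtain $\tr{\rho^kO}$, we symmetrize the Hermitian part of $P_k(O\otimes I)$, where $P_k$ cyclically shifts the system registers~\cite{ekert}. This gives $\norm H\le\norm O$.

Two quantities govern the cost. The first is the sensitivity of $F$,
\begin{equation}\label{eq:sigma}
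\sigma(\psi)=\frac12\max_{\chi\perp\psi,\ \norm\chi=1}\frac{d}{dt}F(\psi\cos t+\chi\sin t)\Big|_{t=0},\qquad L(H)=2\max_\psi\sigma(\psi).
\end{equation}
For $F=\tr{\rho^kO}$ the derivative equals $2\operatorname{Re}\braket{\chi|G|\psi}$, with $G=\sum_{j=0}^{k-1}\rho^jO\rho^{k-1-j}$. Hence $\sigma^2$ is the variance of $G$ in $\rho$, and $L(H)$ becomes
\begin{equation}
L_k(O)=2\max_\rho\sqrt{\tr{\rho G^2}-\tr{\rho G}^2}.
\end{equation}

\begin{lemma}[Sensitivity]\label{lem:L}
If $\norm O=1$, then $L_k(O)\ge\sqrt k/2$ and $|L_k(O)-\sqrt{2k/e}|\le7$.
\end{lemma}

The second quantity depends only on the confidence. For $f\in L^2[-1,1]$ let $\hat f(\nu)=\int_{-1}^1f(x)e^{i\nu x}dx$, and define
\begin{equation}\label{eq:Lambda}
\Lambda(c)=\sup_{\norm f_2=1}\frac1{2\pi}\int_{-c}^c|\hat f(\nu)|^2d\nu,\qquad c_\delta=\Lambda^{-1}(1-\delta).
\end{equation}
This is the top eigenvalue of the prolate spheroidal problem. It increases continuously and strictly from $0$ to $1$~\cite{slepian}. Imai and Hayashi~\cite{imai} showed that it describes optimal phase estimation. We prove that it limits every nonlinear property as well.

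\begin{theorem}[Purified access lower bound]\label{thm:lower}
Fix $\delta\in(0,1)$ and $\beta>0$. If $\norm H\le1$ and $L(H)\ge\beta\sqrt k$, then $\Q_\delta(H,\epsilon)\ge(c_\delta-o(1))L(H)/\epsilon$ as $\epsilon\to0$. The $o(1)$ term depends only on $\epsilon$, $\delta$ and $\beta$.
\end{theorem}

\noindent The proof, given in the End Matter, rotates the oracle in the direction of steepest change of $F$. The output amplitudes are then band-limited functions of the rotation angle, and cannot concentrate better than Eq.~\eqref{eq:Lambda} allows. Our main result attains this bound.

\begin{theorem}[Main result]\label{thm:main}
(a) For all $k\ge2$, $0<\epsilon\le\norm O$ and $0<\delta\le1/2$,
\[
\Q_\delta(k,O,\epsilon)=\Ord{\sqrt k\,\norm O\log(1/\delta)/\epsilon}.
\]
(b) Fix $\delta\in(0,1)$. As $\epsilon/\norm O\to0$, uniformly in $k$, $O$ and the dimensions,
\[
\Q_\delta(k,O,\epsilon)=(c_\delta+o(1))\,\frac{L_k(O)}{\epsilon}.
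\]
\end{theorem}

\noindent Thus, at constant confidence and small $\epsilon/\norm O$, the complexity is $\Theta(\sqrt k\norm O/\epsilon)$ for every observable. If also $k\to\infty$, at any rate, it is asymptotic to $c_\delta\sqrt{2k/e}\,\norm O/\epsilon$. For example, $\Lambda(2)\approx0.88$ exceeds the success probability $8/\pi^2$ of Ref.~\cite{zwzy}, so fewer than $1.72\sqrt k\norm O/\epsilon$ queries suffice in that limit.

For general observables on $k$ copies, the direct method applies amplitude estimation to $\psi^{\otimes k}$ and costs $\Ord{k/\epsilon}$. We show that the $k$ copies need to be prepared only once.

\begin{theorem}[Arbitrary $k$-copy observables]\label{thm:general}
Let $\norm H\le1$ and $0<\epsilon<1$.
(a) $\Q_{1/3}(H,\epsilon)\le k+\mathcal O(\sqrt k/\epsilon)$.
(b) Fix $\delta\in(0,1)$ and $\beta>0$. Uniformly over all $k$ and $H$ with $L(H)\ge\beta\sqrt k$, we have $\Q_\delta(H,\epsilon)=(c_\delta+o(1))L(H)/\epsilon$ as $\sqrt k\,\epsilon\to0$.
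(c) For every $k$ there is an $H$ with $\Q_{1/3}(H,1/3)\ge k/2$.
\end{theorem}

\noindent By part (c) and Theorem~\ref{thm:lower}, the worst-case cost is $\Theta(k+\sqrt k/\epsilon)$ for all $\epsilon$ below an absolute constant. Theorem~\ref{thm:general} is proved in the End Matter. The lemmas, and the standard subroutines (S1)--(S3) used below, are in the Supplementary Information.

\vspace{0.2cm}
\noindent\textbf{Quantum Algorithm---}We rescale so that $\norm O=1$ and begin with Theorem~\ref{thm:main}(a). Let $Z$ be a sum of $k-1$ independent uniform signs, and let $T_m$ be the Chebyshev polynomials. Then $x^{k-1}=\mathbb E\,T_{|Z|}(x)$~\cite{sv}. The logarithm in Refs.~\cite{zwzy,wang} arises from running the highest retained degree in every repetition. In the spirit of multilevel Monte Carlo~\cite{giles,montanaro}, we instead run high degrees rarely. Our levels are ranges of degrees, whereas those of Refs.~\cite{cglww,huang} are ranges of eigenvalues.
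\begin{enumerate}
\item Assign to $Z$ the level $\max\{1,\lceil|Z|/\sqrt k\rceil\}$. Let $w_\ell$ be the probability of level $\ell$. If $w_\ell>0$, let $p_\ell$ be the conditional expectation of $T_{|Z|}$ given that level.
\item Estimate $\tr{\rho\,p_\ell(\rho)O}$ within $\epsilon_\ell=2^{-\ell}\epsilon/w_\ell$, with failure probability $2^{-\ell}\delta$. If $\epsilon_\ell\ge1$, use the estimate $0$.
\item Output the sum of these estimates with weights $w_\ell$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $x^{k-1}=\sum_\ell w_\ell p_\ell(x)$, the error is at most $\sum_\ell w_\ell\epsilon_\ell\le\epsilon$, except with probability $\delta$. Each $p_\ell$ has degree at most $\ell\sqrt k$, has the parity of $k-1$, and is bounded by $1$ on $[-1,1]$. Hoeffding's inequality gives $w_\ell\le2e^{-(\ell-1)^2/2}$. By (S1), the number of queries is at most a constant times
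\[
\sum_{\ell\ge1}\ell\sqrt k\;\frac{2^\ell w_\ell}{\epsilon}\,\log\frac{2^\ell}\delta=\Ord{\frac{\sqrt k\log(1/\delta)}\epsilon}.\qedhere
\]
\end{proof}

To reach the exact constant we use a different circuit. Take $N$ copies of $\mathcal H$ and an index register $\mathbb C^N$ with uniform state $u$. Let $\Pi_j$ be the projector $I-\ket\psi\!\bra\psi$ on copy $j$, and let $\iota$ be the isometry $x\mapsto u\otimes x$. Put
\[
\Psi=\psi^{\otimes N},\qquad\Phi=\iota\Psi,\qquad\Pi=\sum_j\ket j\!\bra j\otimes\Pi_j,\qquad K=\iota^\dagger\Pi\iota=\frac1N\sum_j\Pi_j.
\]
The kernel of $K$ is spanned by $\Psi$, and its other eigenvalues are at least $1/N$. For a known Hermitian operator $A$ on $\mathcal H^{\otimes N}$, define the walk
\begin{equation}\label{eq:walk}
W=CR,\qquad R=I-2\Pi,\qquad C=\iota\,\frac{I+iA}{I-iA}\,\iota^\dagger-(I-\iota\iota^\dagger).
\end{equation}
The unitary $C$ is free. To apply $R$, we swap the indexed copy into a work register, apply $U_\rho(2\ket0\!\bra0-I)U_\rho^\dagger$, and swap back. A step, controlled or not, thus costs two queries for any $N$.

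For $N=1$, Eq.~\eqref{eq:walk} is essentially the mean-estimation iterate of Kothari and O'Donnell~\cite{ko}. Updating one of many stored items per step comes from quantum walk search~\cite{mnrs} and counting~\cite{legall}. Those methods use the walk to approximate a reflection about $\Psi$. We instead read the answer from an exact eigenphase of $W$, so that no error accumulates over the steps.

\begin{lemma}[Eigenphase of the walk]\label{lem:walk}
Let $\norm A\le\alpha$ and $a=\braket{\Psi|A|\Psi}>0$. Put $b=A\Psi-a\Psi$ and $r=\braket{b|K^{-1}|b}$. Suppose that $\vartheta:=N\alpha a\le1/25$. Then $W$ has a unit eigenvector $v$, with eigenvalue $e^{i\varphi}$, such that
\[
\varphi=(1+\Ord\vartheta)\frac{2a}{1+r},\qquad|\braket{\Phi|v}|^{-2}=1+(1+\Ord\vartheta)\,r,
\]
with absolute implied constants. Let $g=1/(2N\alpha+2\sqrt N)$. Every eigenvector with eigenphase in $[-g,g]$ is a multiple of $v$ or is orthogonal to $\Phi$.
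\end{lemma}

We build $A$ from the average $H_N$ of $H$ over all $k$-subsets of the $N\ge k$ copies. This is the quantum form of a U-statistic~\cite{hoeffding}. Averaging suppresses every fluctuation of $H$ except the one measured by $\sigma$. Write $\V(\psi)$ for the variance of $H$ in $\psi^{\otimes k}$.

\begin{lemma}[Averaging]\label{lem:avg}
We have $\sigma^2\le k\V$. The vector $b=(H_N-F)\Psi$ satisfies $\braket{b|K^{-1}|b}\le\sigma^2+k^2\V/(2N)$.
\end{lemma}

Suppose that $\sigma\le\bs$ and that a rough estimate $y_0$ of $F$ is known. The algorithm is as follows.
\begin{enumerate}
\item Take $N$ to be a large multiple of $k$, and $A=(H_N-y)/\bs$ with $y$ slightly below $y_0$. Then $\varphi\approx\kappa(F-y)/\bs$, where the unknown gain $\kappa=2/(1+r)$ is at least nearly $1$.
\item Prepare $\Phi$ and filter it onto $v$.
\item Calibrate $\kappa$ by a short run with a more distant value of $y$.
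\item Measure $\varphi$ by phase estimation with a prolate taper, and solve for $F$.
\end{enumerate}
Almost all queries are spent in step 4, which gives the following guarantee.

\begin{lemma}[Local estimation]\label{lem:local}
Fix $\delta\in(0,1)$, $c>c_\delta$ and $B,D\ge1$. There is $\xi_0>0$, depending only on these constants, with the following property. Let $\norm H\le1$, $0<\bs\le\sqrt k$ and $y_0\in[-1,1]$ be given, and let $\xi:=k\epsilon(\bs^{-1}+\bs^{-2})\le\xi_0$. Then there is an algorithm making at most $2c\bs/\epsilon$ queries that estimates $F(\psi)$ within $\epsilon$, with probability at least $1-\delta$, whenever
\[
\sigma(\psi)\le\bs,\qquad k\V(\psi)\le B\bs^2,\qquad|F(\psi)-y_0|\le D\epsilon.
\]
\end{lemma}

For very large $k$, even one preparation of $\psi^{\otimes k}$ is too expensive. In that range, only the top eigenvalue of $\rho$ matters, and the purity determines it well enough.

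\begin{lemma}[Reduction to the purity]\label{lem:purity}
Let $\norm O=1$, $k\ge4$ and $\zeta=\sqrt{1-\tr{\rho^2}}$. Put $h(\zeta)=(1-\zeta^2)^{k/2}$. Then
\[
|\tr{\rho^kO}-\tr{\rho O}h(\zeta)|=\Ord{1/k}.
\]
Moreover, the two-copy swap observable, for which $F=1-\zeta^2$, has $\sigma^2\le2\zeta^2$ and $\V\le2\zeta^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:L}. If $k\le\epsilon^{-3/2}$, then $\sqrt k\,\epsilon\le\epsilon^{1/4}\to0$, and the upper bound is Theorem~\ref{thm:general}(b) with $\beta=1/2$.

Now let $k>\epsilon^{-3/2}$. Then $1/k=o(\epsilon)$ and $L_k(O)=(1+o(1))\sqrt{2k/e}$. Fix $c>c_\delta$, and choose $\delta'<\delta$ with $c>c_{\delta'}$. Fix a small $\gamma>0$ and a large $D$, and put $\eta=(1-\gamma)\epsilon\sqrt{e/k}$. On $[0,1]$ we have
\begin{equation}\label{eq:hprime}
|h'(\zeta)|\le k\zeta e^{-(k-2)\zeta^2/2}\le(1+o(1))\sqrt{k/e}.
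\end{equation}

We first make two preliminary estimates, with total failure probability $\delta-\delta'$. We estimate $\tr{\rho O}$ within $\epsilon k^{-1/4}$, using $o(\sqrt k/\epsilon)$ queries. We also apply (S2) to the swap test, which rejects with probability $\zeta^2/2$. This gives $\zeta_0\in[0,1]$ with $|\zeta-\zeta_0|\le D\eta$, using $\mathcal O(\sqrt k/(D\epsilon))$ queries. The implied constant does not depend on $D$. By Lemma~\ref{lem:purity}, it remains to estimate $h(\zeta)$ within $(1-\gamma+o(1))\epsilon$.

Suppose that $\zeta_0\le1/(8D\sqrt k)$. For small $\epsilon$, both $\zeta$ and $\zeta_0$ are at most $1/(4D\sqrt k)$. The bound $|h'(\zeta)|\le k\zeta$ then gives $|h(\zeta)-h(\zeta_0)|\le\sqrt k\,\eta/4<\epsilon/2$, and we use $h(\zeta_0)$.

Otherwise $\eta/\zeta_0=o(1)$, so $\zeta=(1+o(1))\zeta_0$. Apply Lemma~\ref{lem:local} to the two-copy swap observable, with failure probability $\delta'$, target error $\epsilon'=2\zeta_0\eta$, and
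\[
y_0=1-\zeta_0^2,\qquad\bs=\sqrt2\min\{1,\zeta_0+D\eta\}.
\]
By Lemma~\ref{lem:purity}, the three conditions hold with $B=2$ and with $2D$ in place of $D$. Also $\xi=\Ord{\eta/\zeta_0}=o(1)$. We obtain $\zeta^2$ within $2\zeta_0\eta$, and hence $\zeta$ within $(1+o(1))\eta$. By Eq.~\eqref{eq:hprime}, this gives $h(\zeta)$ to the required accuracy. The cost of this step is
\[
\frac{2c\bs}{\epsilon'}\le(1+o(1))\frac{\sqrt2\,c}\eta=(1+o(1))\frac c{1-\gamma}\,\frac{\sqrt{2k/e}}\epsilon.
\]
After $\epsilon\to0$, we let $D\to\infty$, $\gamma\to0$ and $c\to c_\delta$.
\end{proof}

\vspace{0.2cm}
\noindent\textbf{Applications---}The Tsallis entropy of integer order $k$ is $(1-\tr{\rho^k})/(k-1)$. By Theorem~\ref{thm:main}, estimating it within $\epsilon$ takes $\Theta(1/(\sqrt k\,\epsilon))$ queries when $k\epsilon$ is below an absolute constant. This closes the gap in Ref.~\cite{wang}. The numerator and denominator in virtual distillation and virtual cooling likewise lose their logarithmic overhead.

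The frame potential of order $t$ of an ensemble is $\mathbb E_{i,j}|\braket{\psi_i|\psi_j}|^{2t}$. In the model of Ref.~\cite{bao}, we can prepare the amplitudes of the ensemble weights, and we can prepare $\psi_i$ controlled on $i$. Two queries then block encode the diagonal matrix of overlaps $\braket{\psi_i|\psi_j}$. Apply the level decomposition of $x^{2t}$ to its singular values, and take expectations in two copies of the weight state. The proof of Theorem~\ref{thm:main}(a) gives $\mathcal O(\sqrt t/\epsilon)$ queries. This matches the lower bound of Ref.~\cite{bao} and answers the question posed there.

Theorem~\ref{thm:general} covers further quantities. The moment $\operatorname{Tr}[(\rho^{T_B})^k]$, used to detect entanglement, is the expectation of opposite cyclic shifts on the two subsystems~\cite{elben}. The moments $\tr{O\rho^lO\rho^{k-l}}$, used to estimate quantum Fisher information~\cite{krylov}, are expectations of a cyclic shift with two insertions of $O$. For $\norm O\le1$, each costs $k+\mathcal O(\sqrt k/\epsilon)$ queries.

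\vspace{0.2cm}
\noindent\textbf{Conclusion---}At high precision, the query cost of $\tr{\rho^kO}$ is its sensitivity divided by $\epsilon$, multiplied by the same constant that governs phase estimation. The square root in $k$ reflects the distance between product states, and it persists for all $k$-copy observables after one preparation. Our exact constant concerns queries at fixed $\delta$. We have not optimized the convergence rate, or the gate cost of the known unitary $C$, which acts on all $N$ copies. It remains open whether the constant can be reached with gate counts as small as those of the singular value transformation circuits in Theorem~\ref{thm:main}(a).

\section*{End Matter}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $L=L(H)$, and let $\psi,\chi$ attain the maxima in Eq.~\eqref{eq:sigma}. Let $U_0$ prepare $\psi$, and set $U_t=\exp[t(\ket\chi\!\bra\psi-\ket\psi\!\bra\chi)]U_0$. This oracle prepares $\psi_t=\psi\cos t+\chi\sin t$. Put $F(t)=F(\psi_t)$, so that $F'(0)=L$.

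Since $\psi_t'\perp\psi_t$ and $\psi_t''=-\psi_t$, the first two derivatives of $\psi_t^{\otimes k}$ have squared norms $k$ and $3k^2-2k$. Hence $|F''|\le2k+2\sqrt3\,k\le6k$. Fix $\gamma\in(0,1)$. Then
\[
F'(t)\ge(1-\gamma)L\qquad\text{for }|t|\le t_0:=\gamma L/(6k).
\]

Consider an algorithm with $T$ queries, with all measurements deferred to the end. The entries of $U_t$ and $U_t^\dagger$ are combinations of $1$ and $e^{\pm it}$. As in the polynomial method~\cite{beals}, the amplitude $p_z(t)$ of each final basis state $z$ is therefore a trigonometric polynomial of degree at most $T$. Also $\sum_z|p_z(t)|^2=1$ for all $t$. The values $t\in[-t_0,t_0]$ for which outcome $z$ gives a correct estimate lie in an interval $I_z$ of length $2\eta$, where $\eta=\epsilon/((1-\gamma)L)$.

Let $\Omega=\gamma/\eta$ and $f(t)=\sqrt{\Omega/\pi}\,\sin(\Omega t)/(\Omega t)$. This function has unit $L^2$ norm and frequencies in $[-\Omega,\Omega]$. So $fp_z\in L^2(\mathbb R)$ has frequencies in $[-T-\Omega,T+\Omega]$. After translation and rescaling, Eq.~\eqref{eq:Lambda} gives
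\[
\int_{I_z}|fp_z|^2\le\Lambda(T\eta+\gamma)\int_{\mathbb R}|fp_z|^2.
\]
Sum over $z$, and use that the algorithm succeeds with probability at least $1-\delta$ for each $t$. We obtain
\[
\Lambda(T\eta+\gamma)\ge(1-\delta)\int_{-t_0}^{t_0}|f|^2\ge(1-\delta)\Big(1-\frac2{\pi\Omega t_0}\Big).
\]
Here $\Omega t_0\ge\gamma^2(1-\gamma)\beta^2/(6\epsilon)\to\infty$. Hence $T\eta\ge c_\delta-\gamma-o(1)$. Since $\gamma$ is arbitrary, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Part (a).} We prepare $\Phi$ once, with $N=k$, and refine an estimate of $F$ in rounds. Each round disturbs $\Phi$ so little that the next can reuse it.

Let $\ell_0$ be the largest integer with $8^{-\ell_0}>\epsilon$, and let $\gamma$ be a small absolute constant. For $\ell=\ell_0,\dots,0$, put
\[
\Delta_\ell=8^{\ell-\ell_0},\qquad\gamma_\ell=2^{-\ell}\gamma,\qquad\tau_\ell=\gamma_\ell/\sqrt k.
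\]
Round $\ell$ starts from an estimate $\tilde y\in[-1,1]$ with $|F-\tilde y|\le\Delta_\ell$. Initially $\tilde y=0$. Set $y=\tilde y-2\Delta_\ell$ and $A=\tau_\ell(H-y)$. In Lemma~\ref{lem:walk} we then have
\[
\tau_\ell\Delta_\ell\le a\le3\tau_\ell\Delta_\ell,\qquad\alpha=4\tau_\ell,\qquad\vartheta\le12\gamma_\ell^2,\qquad r\le k\tau_\ell^2=\gamma_\ell^2.
\]
Thus $\varphi/(2\tau_\ell)=(1+\mathcal O(\gamma_\ell^2))(F-y)$, which is within $\Delta_\ell/16$ of $F-y$ if $\gamma$ is small. Up to a phase, $v$ is within $\Ord{\gamma_\ell}$ of $\Phi$.

Run (S3) with precision $\tau_\ell\Delta_\ell/8$ and failure probability $\gamma_\ell$. On input $v$, a successful run gives $F$ within $\Delta_\ell/8$. We clip this value to $[-1,1]$ and pass it to the next round. The last round gives error $\Delta_0/8\le\epsilon$.

Phase estimation leaves $v$ unchanged. On input $\Phi$, the round is therefore $\Ord{\gamma_\ell}$-close in trace distance to an ideal round, which returns $\Phi$ and draws its outcome as if the input were $v$. We replace the rounds by ideal ones in order, on the event that the earlier estimates are correct. The total failure probability is $\mathcal O(\sum_\ell\gamma_\ell)=\Ord\gamma$, which is at most $1/3$ for small $\gamma$.

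Since $\Delta_\ell>8^\ell\epsilon$, round $\ell$ costs $\mathcal O(\sqrt k/(\gamma_\ell^2\Delta_\ell))=\mathcal O(2^{-\ell}\sqrt k/\epsilon)$ queries. Summing over $\ell$ and adding the $k$ queries that prepare $\Phi$ proves (a).

\emph{Part (b).} The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $c>c_\delta$, choose $\delta'<\delta$ with $c>c_{\delta'}$, and fix a large $D$. Part (a) and a median give $y_0\in[-1,1]$ with $|F-y_0|\le D\epsilon$, except with probability $\delta-\delta'$. This costs $\mathcal O(k+\sqrt k/(D\epsilon))=\mathcal O(\sqrt k\,\epsilon+1/D)\,L(H)/\epsilon$ queries, with a constant independent of $D$.

Now apply Lemma~\ref{lem:local} with failure probability $\delta'$, $\bs=L(H)/2$ and $B=\max\{1,4/\beta^2\}$. We have $\bs\le\sqrt k$ by Lemma~\ref{lem:avg}, and $\xi=\mathcal O(\sqrt k\,\epsilon)\to0$. This stage costs at most $cL(H)/\epsilon$ queries. Let $\sqrt k\,\epsilon\to0$, and then $D\to\infty$ and $c\to c_\delta$.

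\emph{Part (c).} We adapt the lower bound for polynomial interpolation~\cite{kane}. Let $\mathbb F$ be a field of characteristic two with at least $100k^2$ elements. For $f:\mathbb F\to\mathbb F$, a fixed unitary followed by one standard query to $f$ prepares $|\mathbb F|^{-1/2}\sum_x\ket x_E\ket{x,f(x)}_I$. Let $H$ project onto the $k$-tuples of points that lie on the graph of some polynomial of degree at most $k-2$.

If $\deg f\le k-2$, then $F=1$. If $\deg f=k-1$, an accepted tuple must repeat an argument, so $F\le k^2/(2|\mathbb F|)<1/100$. An estimator therefore distinguishes a uniformly random polynomial of degree at most $k-2$ from one of degree at most $k-1$, with advantage at least $1/3-1/|\mathbb F|$.

In both ensembles, any $k-1$ values of $f$ are independent and uniform. The acceptance probability of a $T$-query algorithm is a sum of terms that each depend on at most $2T$ values of $f$~\cite{beals}. Hence $2T\ge k$.\qed

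\clearpage
\section*{Supplementary Information}
\appendix

\section{Background}

We use three standard subroutines, for $0<\eta<1$ and $0<\delta\le1/2$.
\begin{itemize}
\item[(S1)] Let $\norm O\le1$. Let $p$ be a real polynomial of degree $d$ and definite parity, with $|p|\le1$ on $[-1,1]$. Then $\tr{\rho\,p(\rho)O}$ can be estimated within $\eta$, with failure probability $\delta$, using $\Ord{(d+1)\log(1/\delta)/\eta}$ queries. This is the subroutine of Ref.~\cite{zwzy}: block encode $p(\rho)$ by Lemma~45 and Corollary~18 of Ref.~\cite{gslw}, and apply (S2) to a Hadamard test.
\item[(S2)] Amplitude estimation~\cite{bhmt} finds the square root of the acceptance probability of a circuit within $\eta$, with failure probability $\delta$. It uses the circuit and its inverse $\Ord{\log(1/\delta)/\eta}$ times.
\item[(S3)] Given an eigenvector of a unitary, phase estimation~\cite{cemm} finds its eigenphase within $\eta$, with failure probability $\delta$, from $\Ord{1/(\delta\eta)}$ controlled uses. The eigenvector is left unchanged.
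\end{itemize}

We also need tapered phase estimation~\cite{imai}. We include a proof in order to count the queries exactly.

\begin{lemma}[Tapered phase estimation]\label{lem:taper}
Fix $c,\gamma>0$. For all sufficiently large $J$, the eigenphase $\varphi$ of a given eigenvector of the walk~\eqref{eq:walk} can be estimated within $c/J$, with probability at least $\Lambda(c)-\gamma$, using $2J$ queries.
\end{lemma}

\begin{proof}
Choose a continuous $f$ of unit norm that attains the supremum in Eq.~\eqref{eq:Lambda} within $\gamma/2$. Prepare a clock state proportional to $\sum_{|j|\le J}f(j/J)\ket j$, and apply $W^j$ controlled on $j$. Since $W^{-1}=RC^\dagger$, this takes only $J$ controlled reflections. In step $m=1,\dots,J$, apply $C^\dagger$ if $j\le-m$, then $R$ if $|j|\ge m$, and then $C$ if $j\ge m$.

Measure the clock in the Fourier basis of $\mathbb Z_{J^2}$. An outcome $\omega\in2\pi\mathbb Z/J^2$, with $\nu=J(\varphi-\omega)$, has probability
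\[
\frac{\big|\sum_jf(j/J)e^{i\nu j/J}\big|^2}{J^2\sum_j|f(j/J)|^2}=\frac{|\hat f(\nu)|^2+o(1)}J,
\]
uniformly for $|\nu|\le c$. The values of $\nu$ have spacing $2\pi/J$. So the probability that $|\nu|\le c$ tends to $\frac1{2\pi}\int_{-c}^c|\hat f|^2$, uniformly in $\varphi$.
\end{proof}

\section{Technical Details and Detailed Proofs}

\subsection{The eigenphase of the walk: proof of Lemma~\ref{lem:walk}}

\emph{Eigenvalue equation.} We have $C+I=2\iota(I-iA)^{-1}\iota^\dagger$. Hence $Wv=wv$ holds if and only if there is an $x\in\mathcal H^{\otimes N}$ with
\begin{equation}\label{eq:pair}
(w+R)v=2\iota x,\qquad\iota^\dagger Rv=(I-iA)x.
\end{equation}
Let $w=e^{i\varphi}\ne\pm1$. The first equation gives
\begin{equation}\label{eq:v}
v=\frac2{w+1}\big[(I-\Pi)\iota x-i\cot(\varphi/2)\,\Pi\iota x\big].
\end{equation}
Therefore
\[
\iota^\dagger Rv=\frac2{w+1}x-\frac{4w}{w^2-1}Kx=\Big(1-i\tan\frac\varphi2+\frac{2iK}{\sin\varphi}\Big)x.
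\]
With $t=\frac12\sin\varphi$, the second equation in~\eqref{eq:pair} becomes
\begin{equation}\label{eq:pencil}
(K+tA)x=\sin^2(\varphi/2)\,x.
\end{equation}
So the eigenvectors with phase $\varphi$ correspond, through Eq.~\eqref{eq:v}, to the nonzero solutions of Eq.~\eqref{eq:pencil}.

\emph{Uniqueness.} For $|\varphi|\le g$ we have $|t|\alpha\le1/(4N)$ and $\sin^2(\varphi/2)\le1/(16N)$. The second smallest eigenvalue of $K+tA$ is at least $3/(4N)$. A nonzero solution of Eq.~\eqref{eq:pencil} is thus a ground state of $K+tA$, and is unique up to scale. For $\varphi\ne0$, the ground energy $E(t)$ must then satisfy $E(t)/t=\tan(\varphi/2)$.

The function $E$ is concave and $E(0)=0$, so $E(t)/t$ is nonincreasing on $t\ne0$. Both $t$ and $\tan(\varphi/2)$ increase strictly with $\varphi$ on $[-g,g]$, because $g\le1/2$. So this interval contains at most one nonzero eigenphase, and that eigenphase is simple.

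If $w=1$, Eq.~\eqref{eq:pair} gives $(I-\Pi)v=\iota x$. Then $Kx=0$, so $x=x_0\Psi$ with $x_0=\braket{\Phi|v}$. Take the inner product of the second equation with $\Psi$. Since $R\Phi=\Phi$, we get $x_0=(1-ia)x_0$. As $a>0$, it follows that $\braket{\Phi|v}=0$.

\emph{Existence.} Let $\Gamma$ be the compression of $K+tA-\sin^2(\varphi/2)$ to $\Psi^\perp$. By the bounds above, it is positive definite for $|\varphi|\le g$. Substitute $x=\Psi+tz$, with $z\perp\Psi$, into Eq.~\eqref{eq:pencil}. For $\varphi\ne0$, its two components are equivalent to
\begin{equation}\label{eq:secular}
z=-\Gamma^{-1}b,\qquad\tan(\varphi/2)+t\braket{b|\Gamma^{-1}|b}=a.
\end{equation}
Since $a\le\alpha$, we have $Na^2\le\vartheta$. Thus $2a/g\le4\vartheta+4\sqrt\vartheta\le1$. The left side of the scalar equation is continuous in $\varphi$. It vanishes at $0$ and exceeds $a$ at $2a$, so there is a solution $\varphi\in(0,2a)$.

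\emph{Estimates.} At this solution, on $\Psi^\perp$, we have $\norm{\Gamma-K}\le a\alpha+a^2\le2\vartheta/N$. Hence $\Gamma=K^{1/2}(I+X)K^{1/2}$ with $\norm X\le2\vartheta$. It follows that
\[
\braket{b|\Gamma^{-1}|b}=(1+\Ord\vartheta)r,\qquad\braket{z|K|z}=(1+\Ord\vartheta)r.
\]
As $\varphi^2\le4\vartheta$, both $t$ and $\tan(\varphi/2)$ equal $(1+\Ord\vartheta)\varphi/2$. Equation~\eqref{eq:secular} now gives the formula for $\varphi$.

Since $\Pi\Phi=0$, the bracket in Eq.~\eqref{eq:v} equals $(I-\Pi)\iota x-i\cos^2(\varphi/2)\Pi\iota z$. Its inner product with $\Phi$ is $1$, and its squared norm is
\[
1+t^2\braket{z|(I-K)|z}+\cos^4(\varphi/2)\braket{z|K|z}.
\]
The middle term is at most $a^2N\braket{z|K|z}\le\vartheta\braket{z|K|z}$. So the squared norm is $1+(1+\Ord\vartheta)r$, as claimed.\qed

\subsection{Averaging over copies: proof of Lemma~\ref{lem:avg}}

Decompose each copy of $\mathcal H$ as $\mathbb C\psi\oplus\psi^\perp$. By permutation invariance, there are symmetric vectors $h_m\in(\psi^\perp)^{\otimes m}$ such that $H\psi^{\otimes k}$ is the orthogonal sum, over subsets $S\subseteq[k]$, of $h_{|S|}$ on $S$ tensored with $\psi$ elsewhere. Put $\V_m=\binom km\norm{h_m}^2$, so that $\V=\sum_{m\ge1}\V_m$. The derivative in Eq.~\eqref{eq:sigma} is $2k\operatorname{Re}\braket{\chi|h_1}$. Hence $\sigma^2=k^2\norm{h_1}^2=k\V_1\le k\V$.

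A fixed $m$-subset of $[N]$ lies in a fraction $\binom km/\binom Nm$ of the $k$-subsets. So the component of $H_N\Psi$ on which $K=m/N$ has squared norm $\V_m\binom km/\binom Nm\le(k/N)^m\V_m$. Therefore
\[
\braket{b|K^{-1}|b}\le\sum_{m\ge1}\frac Nm\Big(\frac kN\Big)^m\V_m\le k\V_1+\frac{k^2}{2N}\V.\qquad\qed
\]

\subsection{The power functional: proofs of Lemmas~\ref{lem:L} and~\ref{lem:purity}}

Let $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho$, and put $\mu=1-\lambda$. Matrix entries refer to the eigenbasis $\ket1,\ket2,\dots$ of $\rho$.

\begin{proof}[Proof of Lemma~\ref{lem:L}]
For the lower bound we use a two-level state, as in Refs.~\cite{cwyz,wang}. Let $\rho$ have eigenvalues $1-\mu$ and $\mu=1/(2k)$ on two eigenvectors of $O$, with $|O_{11}|=1$. Then $G=k\rho^{k-1}O$, and
\[
2\sigma\ge2k\sqrt{\lambda\mu}\,(\lambda^{k-1}-\mu^{k-1})\ge\sqrt{2k/e}\,\big(1-(2k-1)^{1-k}\big).
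\]
Here we used $\lambda^{2k-1}\ge1/e$. For $k\ge2$, the right side is at least $\sqrt k/2$ and at least $\sqrt{2k/e}-1$.

For the upper bound, if $\lambda<2/3$ then $\sigma\le\norm G\le k(2/3)^{k-1}\le4/3$. Otherwise write $G=G_{11}\ket1\!\bra1+G'$. For $j\ge2$ we have $\lambda_j\le1/3\le\lambda/2$, so
\[
|G_{1j}|=|O_{1j}|\sum_{l=0}^{k-1}\lambda^{k-1-l}\lambda_j^l\le2|O_{1j}|.
\]
The block of $G$ on the complement of $\ket1$ has norm at most $k3^{1-k}\le1$. Thus $\norm{G'}\le3$. Standard deviations are subadditive, so
\[
\sigma\le k\lambda^{k-1}\sqrt\mu+3\le k\sqrt\mu\,e^{-(k-1)\mu}+3\le\frac k{\sqrt{2e(k-1)}}+3.
\]
This gives $2\sigma\le\sqrt{2k/e}+7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purity}]
Put $p=\tr{\rho^2}$, so that $\lambda^2\le p\le\min\{\lambda,\lambda^2+\mu^2\}$. Since $\lambda_j\le1/2$ for $j\ge2$, we have
\[
|\tr{\rho^kO}-\lambda^kO_{11}|\le2^{1-k},\qquad|\tr{\rho O}-O_{11}|\le2\mu,\qquad0\le p^{k/2}-\lambda^k\le\tfrac k2\mu^2\lambda^{k/2-1}.
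\]
The error in the lemma is therefore at most $2^{1-k}+2\mu e^{-k\mu}+\frac k2\mu^2e^{-k\mu/4}=\Ord{1/k}$.

For the swap observable, $G=2\rho$. Hence $\sigma^2\le4\sum_j\lambda_j(\lambda_j-\lambda)^2\le4\lambda^2\mu$. Since $\zeta^2=1-p\ge2\lambda\mu$, this is at most $2\zeta^2$. Finally, $\V=1-p^2\le2\zeta^2$.
\end{proof}

\section{Algorithm Formulation}

We now give the four steps of the walk algorithm in full and prove Lemma~\ref{lem:local}.

\emph{Parameters.} Choose $c_\delta<c_1<c_2<c$. Choose $\gamma\in(0,1/2)$ so small that
\begin{equation}\label{eq:gamma}
c_1/c_2+\gamma<1-2\gamma,\qquad c_2+\gamma<c,\qquad1-\Lambda(c_1)+4\gamma<\delta.
\end{equation}
Below, $o(1)$ refers to $\xi\to0$. Implied constants may depend on $\delta,c,B,D$ and on constants chosen from them, but on nothing else. Put
\[
T=\bs/\epsilon,\qquad N=\lceil Bk/\gamma\rceil,\qquad X=(F-y_0)/\epsilon\in[-D,D].
\]
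The hypotheses give $\epsilon\le\xi$ and $k\le\xi T$. In particular, $T\to\infty$ and $N=o(T)$.

\emph{Step 1: the walk.} For a constant $Y\ge2D$, take $A=(H_N-y_0+Y\epsilon)/\bs$. Then $a=(X+Y)/T>0$, and for small $\xi$ we may take $\alpha=3/\bs$. The number $r$ does not depend on $Y$, and Lemma~\ref{lem:avg} gives $r\le1+\gamma$. Moreover,
\[
\vartheta=\Ord{k\epsilon/\bs^2}=\Ord\xi,\qquad\frac1{gT}=\mathcal O\big(k\epsilon/\bs^2+\sqrt k\,\epsilon/\bs\big)=\Ord\xi.
\]
By Lemma~\ref{lem:walk}, the eigenphase $\varphi_Y$ satisfies
\begin{equation}\label{eq:linear}
T\varphi_Y=\kappa(X+Y)+o(1),\qquad\kappa=\frac2{1+r}\in[1-\gamma,2].
\end{equation}
The same lemma gives $|\braket{\Phi|v}|^2\ge2/5-o(1)$.

\emph{Step 2: preparing the eigenvector.} Let $M=\lceil\sqrt\xi\,T\rceil$. Prepare $\Phi$, and apply $M^{-1}\sum_{j=0}^{M-1}W^j$ by postselecting on a uniform clock state. Since $M\varphi_Y=o(1)$, the component along $v$ is multiplied by $1+o(1)$. By Lemma~\ref{lem:walk}, the rest of $\Phi$ has eigenphases of modulus greater than $g$. Its norm is therefore multiplied by at most $\pi/(Mg)=\mathcal O(\sqrt\xi)$.

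The postselection succeeds with probability at least $1/3$ and leaves a state within $o(1)$ of $v$, up to a phase. We make at most $\lceil3\ln(1/\gamma)\rceil$ attempts, so the preparation fails with probability at most $\gamma$. It uses $\Ord{N+M}=o(T)$ queries.

\emph{Step 3: calibration.} Prepare the eigenvector for $Y=Y_1$, a constant chosen below. Run (S3) with failure probability $\gamma$ and at most $\gamma T$ steps. This gives $T\varphi_{Y_1}$ within $C_0/\gamma^2$, for an absolute constant $C_0$. Divide the result by $Y_1$ to obtain $\hat\kappa$. By Eq.~\eqref{eq:linear},
\[
|\hat\kappa-\kappa|\le\frac{2D+C_0/\gamma^2+1}{Y_1}\le\frac\gamma{3D}
\]
once $Y_1$ is a large enough constant.

\emph{Step 4: readout.} Prepare the eigenvector for $Y=2D$. Apply Lemma~\ref{lem:taper} with $c_1$ and $J=\lfloor c_2T\rfloor$. With probability at least $\Lambda(c_1)-\gamma-o(1)$, this gives a number $m$ such that
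\[
|m-\kappa(X+2D)|\le c_1/c_2+o(1).
\]
Put $\hat X=m/\hat\kappa-2D$ and output $y_0+\epsilon\hat X$. Since $0<X+2D\le3D$ and $\hat\kappa\ge1-2\gamma$,
\[
|\hat X-X|\le\frac{c_1/c_2+\gamma+o(1)}{1-2\gamma}.
\]

The two preparations, the calibration and the readout together fail with probability at most $1-\Lambda(c_1)+4\gamma+o(1)$. They use at most $2(c_2+\gamma+o(1))T$ queries on every input. By Eq.~\eqref{eq:gamma}, for all sufficiently small $\xi$ the error is at most $\epsilon$, the failure probability is at most $\delta$, and the cost is at most $2c\bs/\epsilon$.\qed

\end{document}
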